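# Exact Sample Sizes for PCA Consistency from a Fixed Number of Covariance Matrices of Non-Gaussian, High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many observations principal component analysis needs when the data enter only through the sample covariance matrices of $B$ independent batches of size $n$, with $B$ fixed. The data have mean zero, finitely many eigenvalues grow as powers of the dimension $d$, and the others are bounded. The sphered components have bounded fourth moments but may be arbitrarily dependent. As $d,n\to\infty$, an eigenvalue of order $d^\alpha$ can be estimated consistently throughout this model if and only if $d^\gamma/n\to0$. Here $\gamma=2-(B+1)\alpha$ for $\alpha\le1/B$, $\gamma=(B-1)(1-2\alpha)/(B-2)$ for $1/B<\alpha<1/2$, and $\gamma=0$ otherwise. For the direction of a separated eigenvalue, the exact exponent is $\max(\gamma,1-\alpha)$. In particular, no function of a single sample covariance matrix improves on the condition $d^{2-2\alpha}/n\to0$ of Yata and Aoshima (2009).

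**Key Words:** Consistency; Cross data matrix; Distributed PCA; HDLSS; Minimax lower bound; Sample size; Spiked covariance model.

## 1. Introduction

Principal Component Analysis (PCA) begins by replacing the observations with their sample covariance matrix. For centered Gaussian data this loses nothing, since the matrix is a sufficient statistic. High Dimension, Low Sample Size (HDLSS) data, however, are often far from Gaussian. Many methods for such data still use only the covariance matrix of the sample, or the covariance matrices of a few subsamples. We study what this reduction costs.

The behavior of a spiked eigenvalue when the dimension $d$ and the sample size $n$ are proportional was described by Baik et al. (2005), Baik and Silverstein (2006) and Paul (2007). Jung and Marron (2009) treated fixed $n$. Yata and Aoshima (2009) let both grow and assumed only bounded fourth moments of the sphered components. They proved that a sample eigenvalue and its direction are consistent for a simple spike of order $d^\alpha$ if $d^{2-2\alpha}/n\to0$. For independent components they lowered the exponent to $1-\alpha$. Also under independence, the noise-reduction estimator of Yata and Aoshima (2012) is consistent for the eigenvalue at every exponent above $1-2\alpha$.

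The closest earlier work on several matrices is the cross-data-matrix method of Yata and Aoshima (2010), which uses two subsamples. Without independence, they proved consistency of its eigenvalues when $\alpha>1/2$ or $d^{2-2\alpha}/n\to0$. Yata and Aoshima (2013) extended these methods to a more general spiked model, and Nakayama (2026) gave finite-sample bounds for independent sub-Gaussian components. Products and generalized means of subsample covariance matrices were studied by Hung and Huang (2023), Jou et al. (2024) and Hung et al. (2025), with emphasis on robustness to outliers. Fan et al. (2019) and Cen et al. (2026) averaged projections computed from subsamples.

These results concern particular procedures. They leave open whether another function of the same matrices could do better, and how much an additional matrix can help.

In this paper, we answer both questions for every fixed number $B$ of matrices, in the fourth-moment model of Section 2. The lower bounds hold for all measurable functions of the matrices. They come from two examples in which noise imitates a spike in all $B$ subsamples at once. A product of regularized covariance matrices attains the bounds, with no logarithmic gap.

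## 2. HDLSS setting with $B$ batches

Let $B\ge1$ be fixed, and let $n=n(d)\to\infty$ as $d\to\infty$. We do not require $n<d$. Let $X_1,\dots,X_B$ be $d\times n$ matrices whose $Bn$ columns are independent copies of a random vector $x$. The distribution of $x$ depends on $d$ and has mean zero and covariance matrix $\Sigma$. Write $\lambda_1\ge\dots\ge\lambda_d\ge0$ for the eigenvalues of $\Sigma$. We assume that

$$\lambda_j/d^{\alpha_j}\to a_j\quad(j=1,\dots,m),\qquad \lambda_{m+1}\le c,\tag{1}$$

and that, for some choice of corresponding orthonormal eigenvectors $h_1,\dots,h_d$,

$$E(h_j^Tx)^4\le M\lambda_j^2\quad(j=1,\dots,d).\tag{2}$$

The constants $m,c,M$, $a_j>0$ and $\alpha_1\ge\dots\ge\alpha_m>0$ are unknown. This is the model of Yata and Aoshima (2009), except that the bounded eigenvalues may vary with $d$ and the spikes are specified only asymptotically.

Throughout, an *estimator* is a sequence of measurable functions of

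$$S_b=n^{-1}X_bX_b^T\quad(b=1,\dots,B).$$

The sample eigenvalues and the noise-reduction estimator are examples with $B=1$. The cross-data-matrix eigenvalues are the singular values of $S_1^{1/2}S_2^{1/2}$, so they are an example with $B=2$. Our lower bounds do not apply to procedures that use the individual observations.

Fix $i\ge1$ and $\alpha>0$. An estimator $\tilde\lambda$ is *consistent at* $(i,\alpha)$ if $\tilde\lambda/\lambda_i=1+o_p(1)$ for every sequence of distributions satisfying (1)–(2) with $m\ge i$ and $\alpha_i=\alpha$. Define

$$\gamma_B(\alpha)=\begin{cases}2-(B+1)\alpha&(\alpha\le1/B),\\[2pt] \dfrac{B-1}{B-2}\,(1-2\alpha)&(1/B<\alpha<1/2),\\[6pt] 0&(\text{otherwise}).\end{cases}$$

The middle case occurs only when $B\ge3$.

## 3. Consistency of eigenvalues

**Theorem 1.** *An estimator based on $S_1,\dots,S_B$ that is consistent at $(i,\alpha)$ exists if and only if*

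$$d^{\gamma_B(\alpha)}/n\to0.$$

**Corollary 1.** *For $\alpha\le1$, no function of a single sample covariance matrix is consistent at $(i,\alpha)$ unless $d^{2-2\alpha}/n\to0$. With $B$ matrices, consistency is attainable for some sequence $n<d$ if and only if $\alpha>1/(B+1)$.*

**Remark 1.** Each additional matrix divides the required sample size by $d^\alpha$ as long as $B\le1/\alpha$. After that the gains diminish. For $\alpha<1/2$, the exponent tends to $1-2\alpha$ as $B\to\infty$, but no finite $B$ reaches this value. For example, when $\alpha=1/3$, the exponents for $B=1,\dots,5$ are $4/3,\ 1,\ 2/3,\ 1/2,\ 4/9$, and their limit is $1/3$.

Necessity follows from a stronger statement: below the threshold, the presence of a spike cannot even be detected. For a spike size $\lambda$, put

$$\theta=\frac d{n\lambda},\qquad \kappa=\begin{cases}\theta\, d\lambda^{-B}&(\theta\le1),\\ \theta^{B-2}d\lambda^{-B}&(\theta>1).\end{cases}\tag{3}$$

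**Theorem 2.** *There is an absolute constant $M_0$ with the following property. For every $\varepsilon\in(0,1)$ there is $K=K(B,\varepsilon)$ such that, whenever $\min(n,d,\lambda,\kappa)\ge K$, there are priors $\Pi_0,\Pi_1$ on mean-zero distributions satisfying (2) with $M=M_0$ for which:*

*(i) under $\Pi_0$, all eigenvalues lie in $[1-\varepsilon,1+\varepsilon]$;*

*(ii) under $\Pi_1$, $|\lambda_1/\lambda-1|\le d^{-1/4}+2/\lambda$, and all other eigenvalues lie in $[1-\varepsilon,1+\varepsilon]$;*

*(iii) the two marginal laws of $(S_1,\dots,S_B)$ are within $\varepsilon$ in total variation.*

For $B=1$, the sample eigenvalue attains the bound in Theorem 1. For $B\ge2$ and $\tau>0$, put

$$f_\tau(s)=\frac{\tau s}{\tau+s},\qquad A_b=f_\tau(S_b),\qquad T_\tau=A_1^{1/2}A_2\cdots A_{B-1}A_B^{1/2}.$$

Let $s_i(\tau)=\sigma_i(T_\tau)^{1/(B-1)}$, where $\sigma_i$ denotes the $i$th largest singular value. Choose a sequence $\omega\to\infty$ and set $\tau_0=\log d+\omega d/n$. Let $\hat\tau$ be the smallest $\tau\in\{\tau_0,2\tau_0,4\tau_0,\dots\}$ with $s_i(\tau)\le\tau/2$. It exists because $s_i(\tau)\le\max_b\|S_b\|$. Define

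$$\tilde\lambda_i=f_{\hat\tau}^{-1}\{s_i(\hat\tau)\}=\frac{\hat\tau\, s_i(\hat\tau)}{\hat\tau-s_i(\hat\tau)}.$$

**Theorem 3.** *Assume (1)–(2), $B\ge2$ and $i\le m$. If $\omega\to\infty$ and $\omega d^{\gamma_B(\alpha_i)}/n\to0$, then $\tilde\lambda_i/\lambda_i=1+o_p(1)$.*

**Remark 2.** A suitable $\omega$ exists whenever the condition in Theorem 1 holds. Given $\omega$, the estimator uses none of the constants in (1)–(2). The condition does not involve the sizes of the other spikes.

**Remark 3.** Without $f_\tau$, the case $B=2$ is the cross-data-matrix estimator. Longer products over independent observations were used by Kong and Valiant (2017) to estimate spectral moments. Here $f_\tau$ prevents large noise eigenvalues from accumulating along the product.

## 4. Consistency of PC directions

Call $\lambda_i$ *separated* if no ratio $\lambda_j/\lambda_i$ with $j\ne i$ tends to one. A unit-vector estimator $\tilde h$ is *consistent at* $(i,\alpha)$ if $|\tilde h^Th_i|=1+o_p(1)$ for every sequence satisfying (1)–(2) in which $m\ge i$, $\alpha_i=\alpha$ and $\lambda_i$ is separated. Put

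$$\gamma_B^*(\alpha)=\max\{\gamma_B(\alpha),1-\alpha\}=\max\{2-(B+1)\alpha,\ 1-\alpha,\ 0\}.$$

**Theorem 4.** *An estimator of the direction based on $S_1,\dots,S_B$ that is consistent at $(i,\alpha)$ exists if and only if $d^{\gamma_B^*(\alpha)}/n\to0$. For $B=1$, one may take the $i$th sample eigenvector. For $B\ge2$, one may take the $i$th left singular vector of $T_{\hat\tau}$, where $\omega\to\infty$ and $\omega d^{\gamma_B^*(\alpha)}/n\to0$.*

**Remark 4.** The restriction $d^{1-\alpha}/n\to0$ is the familiar one for Gaussian data; see Birnbaum et al. (2013). Theorem 4 shows that, for $\alpha<1$, exactly $\lceil1/\alpha\rceil$ matrices are needed to reach it under arbitrary dependence.

## 5. Two examples that hide a spike

Both examples use the same labelling of the observations. Fix $\delta\in(0,1/4]$, an integer $L\ge2$, and $p>0$ with

$$Lp\le\delta,\qquad np\le1/2.\tag{4}$$

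Put $q=(L-1)p$ and $v=(1-q)/2\in[3/8,1/2]$. Let $\Omega$ be a finite set of marks, and let $\Omega_*$ be a nonempty subset of $\Omega^B$. Observations are labelled independently by one of the following schemes.

*Scheme $0$.* For each $\ell'=1,\dots,L$, an observation is a *decoy of group* $\ell'$ with probability $p$. Otherwise it is *ordinary* and has $y=0$. A decoy receives a uniform mark $\xi\in\Omega$ and an independent weight $r\ge0$ with $r^2\sim\mathrm{Bin}(n,v)$.

*Scheme $\ell$* $(\ell=1,\dots,L)$. The decoys of group $\ell$ are made ordinary, and each ordinary observation receives an independent fair bit $y\in\{0,1\}$.

The bits carry the spike. Under scheme $\ell$, their sum over a batch is $\mathrm{Bin}(n,v)$, like the squared weight of one decoy. We arrange that the covariance matrices cannot tell these two objects apart. Below, $\pm$ is an independent fair sign for each observation, and $\theta_0=12B\,2^{B^2}$.

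**Example 1** $(\theta\le\theta_0)$. Let $\Omega$ be a single point, $p=1/(n\lambda)$ and $L=\lfloor\delta\theta d/\theta_0^2\rfloor$. Let $e_1,\dots,e_d$ be the coordinate vectors. For each observation, let $g$ be an independent standard Gaussian vector on the last $d-L$ coordinates. Set

$$x=\begin{cases}\pm(\lambda/v)^{1/2}\,r\,e_{\ell'}+g&\text{for a decoy of group }\ell',\\ \pm(\lambda/v)^{1/2}\,y\,e_\ell+g&\text{for an ordinary observation},\end{cases}$$

where the second line is just $g$ under scheme $0$. Then $\Sigma=I$ under scheme $0$, and $\Sigma=I+(\lambda-1)e_\ell e_\ell^T$ under scheme $\ell$.

**Example 2** $(\theta>\theta_0)$. Let $\Delta=2^s$ satisfy $\theta^2/72<\Delta\le\theta^2/36$, and let $\Omega=\mathbb F_2^s$. Let $\Omega_*$ consist of the $B$-tuples of distinct, pairwise orthogonal vectors. Put

$$L=\max(n,\lceil2d/\Delta\rceil),\qquad p=\delta/L,\qquad J=L\Delta/2\ge d,\qquad\beta=\lambda/(vd).$$

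The Hadamard matrix $((-1)^{\xi\cdot\xi'})$ has eigenvalues $\pm\sqrt\Delta$, each of multiplicity $\Delta/2$. Hence we can divide $\mathbb R^J$ into $L$ equal coordinate blocks and choose vectors $\phi_{\ell'\xi}$ in block $\ell'$ with

$$\phi_{\ell'\xi}^T\phi_{\ell'\xi'}=(-1)^{\xi\cdot\xi'}+\sqrt\Delta\,1(\xi=\xi').\tag{5}$$

The matrix $\sum_\xi\phi_{\ell'\xi}\phi_{\ell'\xi}^T$ is $2\sqrt\Delta$ times the projection onto that block.

Draw a $d\times J$ matrix $F$ and a vector $g_0\in\mathbb R^d$ with independent standard Gaussian entries. These are parameters, shared by all observations. With a fresh $g\sim N(0,I_d)$ for each observation, set

$$x=\begin{cases}\pm(\sqrt\beta\,rF\phi_{\ell'\xi}+\sigma g)&\text{for a decoy with label }(\ell',\xi,r),\\ \pm(\sqrt\beta\,y\,g_0+g)&\text{for an ordinary observation},\end{cases}$$

where $\sigma^2=1-\beta r^2(\|\phi_{\ell'\xi}\|^2-1)$. We have $\sigma^2\in[1/2,1]$, because $0\le\|\phi_{\ell'\xi}\|^2-1\le\sqrt\Delta$ and

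$$\beta n\sqrt\Delta=\sqrt\Delta/(v\theta)\le4/9.\tag{6}$$

**Remark 5.** In Example 1, a spike is imitated by $B$ observations, one in each batch, that share a large coordinate. In Example 2 there are no outliers in length: with high probability, every observation has squared length of order $d$. There, a spike is imitated by $B$ observations whose pairwise inner products are all of order $n\lambda$. This second mechanism produces the factor $(B-1)/(B-2)$.

## Appendix

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order and TV for total variation distance. The constant $C$ may change from line to line. Lemmas 1–3 give the lower bounds, and Lemmas 4–7 give the upper bounds.

Under scheme $0$, the *record* lists, for each batch, the multiset of triples (group, mark, weight) of its decoys. Under scheme $\ell\ge1$, we add to batch $b$ one artificial triple $(\ell,\xi_b,r_b)$. Here $r_b^2$ is the sum of the bits in that batch, and $(\xi_1,\dots,\xi_B)$ is independent of the data and uniform on $\Omega_*$.

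Let $\mathcal R_\ell$ be the law of the record under scheme $\ell$. Let $E_\ell$ be the event that each batch has exactly one triple of group $\ell$ and that their marks form an element of $\Omega_*$. Put $\mu=L\mathcal R_0(E_1)$. The first lemma uses the standard second-moment method for planted structures.

**Lemma 1.** *Under (4), with $n\ge2$,*

$$\mu\ge L\,|\Omega_*|\,|\Omega|^{-B}(np/2)^B,\tag{7}$$

$$\mathrm{TV}\{\mathcal R_\ell,\mathcal R_0(\cdot\mid E_\ell)\}\le4B\sqrt\delta\quad(\ell\ge1),\tag{8}$$

$$\mathrm{TV}\Big(L^{-1}\sum_{\ell=1}^L\mathcal R_\ell,\ \mathcal R_0\Big)\le4B\sqrt\delta+\mu^{-1/2}.\tag{9}$$

*Proof.* A batch has exactly one decoy of a given group with probability $np(1-p)^{n-1}\ge np/2$. This gives (7).

Under both laws in (8), the marks of group $\ell$ are uniform on $\Omega_*$ and independent of the rest. Given their numbers, the other triples have the same law and are independent of the weights of group $\ell$. It therefore suffices to compare, in each batch, the pair $(N,r^2)$, where $N$ counts the other decoys and $r$ is the weight of group $\ell$.

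Under $\mathcal R_0(\cdot\mid E_\ell)$, these are independent with laws $\mathrm{Bin}(n-1,q/(1-p))$ and $\mathrm{Bin}(n,v)$. By coupling the trials, changing the first law to $\mathrm{Bin}(n,q)$ costs at most $q+(n-1)qp/(1-p)\le2q$.

Under $\mathcal R_\ell$, we have $N\sim\mathrm{Bin}(n,q)$ and $r^2\mid N\sim\mathrm{Bin}(n-N,1/2)$. The law $\mathrm{Bin}(n,v)$ is the mixture of $\mathrm{Bin}(n-N',1/2)$ over an independent copy $N'$ of $N$. By unimodality, the distance between $\mathrm{Bin}(j,1/2)$ and $\mathrm{Bin}(j+1,1/2)$ is half the largest atom of the former, which gives the bound $1/(2\sqrt j)$. Thus the remaining cost is at most

$$2P(N>n/2)+E|N-N'|/\sqrt{2n}\le4q+\sqrt q.$$

Since $6q+\sqrt q\le4\sqrt\delta$, summing over the batches gives (8).

The average of the laws $\mathcal R_0(\cdot\mid E_\ell)$ has density $Z/\mu$ with respect to $\mathcal R_0$, where $Z=\sum_\ell1(E_\ell)$. For $\ell\ne\ell'$,

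$$\frac{\mathcal R_0(E_\ell\cap E_{\ell'})}{\mathcal R_0(E_\ell)^2}=\left\{\frac{(1-1/n)(1-2p)^{n-2}}{(1-p)^{2n-2}}\right\}^B\le\left\{\frac{1-1/n}{(1-p)^2}\right\}^B\le1.$$

Hence $\mathrm{Var}(Z)\le\mu$ and $E|Z/\mu-1|\le\mu^{-1/2}$. Together with (8), this gives (9). □

**Lemma 2.** *In both examples, (8) and (9) hold for the corresponding laws of $(S_1,\dots,S_B)$, averaged over $(F,g_0)$ in Example 2. Moreover, appending independent centered Gaussian coordinates with fixed variances to all observations does not increase the distance between two laws of $(S_1,\dots,S_B)$.*

*Proof.* We begin with the second assertion. If two matrices with $n$ columns satisfy $XX^T=X'X'^T$, then $X'=XO$ for an orthogonal $O$. The law of the appended rows is invariant under right multiplication by $O$. So the conditional law of the enlarged covariance matrices, given the original data, depends only on the original covariance matrices. Applying a common Markov kernel cannot increase total variation.

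For the first assertion, we show that the conditional law of $(S_1,\dots,S_B)$ given the record does not depend on the scheme. It suffices to consider records with at most $n$ triples in each batch. The others have probability zero under $\mathcal R_0$, so on them the kernel can be defined to suit the law being compared.

In Example 1, the leading $L\times L$ block of $nS_b$ is diagonal. Its entry for a group is $\lambda/v$ times the sum of the recorded squared weights of that group in batch $b$. The remaining coordinates are appended Gaussian coordinates, so the claim follows.

In Example 2, discard the signs, which do not affect $S_b$, and condition on all labels. After averaging over $(F,g_0)$, the $d$ rows of $[X_1,\dots,X_B]$ are independent copies of a centered Gaussian vector indexed by the observations. Its covariances are as follows.

- A decoy has variance $1+\beta r^2$.
- Two different decoys have covariance $\beta rr'\phi^T\phi'$.
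- Ordinary observations $j,j'$ have covariance $1(j=j')+\beta y_jy_{j'}$, and they are uncorrelated with the decoys.

Under scheme $\ell\ge1$, apply to the ordinary columns of batch $b$ an orthogonal transformation that takes their bit vector to $(r_b,0,\dots,0)$. This leaves $S_b$ unchanged. Each batch now has one distinguished column, with variance $1+\beta r_b^2$. The distinguished columns of batches $a\ne b$ have covariance $\beta r_ar_b$, and they are uncorrelated with all remaining columns. The other ordinary columns are independent standard Gaussian.

By (5), distinct orthogonal marks of one group have $\phi^T\phi'=1$. We have therefore obtained exactly the covariance that scheme $0$ assigns to the same record, up to the order of the columns within batches. □

**Lemma 3.** *The distributions in Example 1 satisfy (2) with an absolute constant $M_0$. In Example 2, under each scheme, the following hold outside a set of $(F,g_0)$ whose probability tends to zero as $d\to\infty$, uniformly in $n$ and $\lambda$. Condition (2) holds with $M_0$. All eigenvalues lie in $[1-\delta,1+2\delta]$, except that $|\lambda_1/\lambda-1|\le d^{-1/4}+2/\lambda$ under scheme $\ell\ge1$.*

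*Proof.* In Example 1, the spike has $E(e_\ell^Tx)^4=\lambda^2/v$. The eigenspace of the eigenvalue one is a coordinate subspace of dimension $d$ or $d-1$. Choose its discrete cosine basis, whose entries are at most $2/\sqrt d$ in absolute value. Along a basis vector, the decoy term has fourth moment at most

$$Lp\,(n\lambda/v)^2\,16/d^2=16Lp/(v\theta)^2\le C,$$

since $Lp\le\delta\theta^2/\theta_0^2$. The Gaussian term has fourth moment at most $3$.

In Example 2, let $F_1$ be $F$ with block $\ell$ deleted, or $F$ itself under scheme $0$. It has $J_1\ge J/2$ columns. Given $(F,g_0)$,

$$\Sigma=\bar\sigma^2I+\frac{2\delta}{\theta L\sqrt\Delta}F_1F_1^T+\frac\lambda d\,g_0g_0^T,\qquad\bar\sigma^2\in[1-\delta,1],\tag{10}$$

where the last term is absent under scheme $0$. The coefficient of $F_1F_1^T$ is at most $\delta/(6J)$. With probability tending to one, $\|F\|\le3\sqrt J$ (Vershynin, 2018, Section 7.3) and $|\,\|g_0\|^2/d-1|\le d^{-1/4}$. The eigenvalue assertions follow from Weyl's inequalities.

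For $u\in\mathbb R^{J_1}$, let $\psi(u)^4$ be the average of $(u^T\phi_{\ell'\xi})^4$ over the retained groups and all marks. Then $\psi$ is a seminorm. For a unit vector $u$, the average of $(u^T\phi_{\ell'\xi})^2$ is $\sqrt\Delta/J_1$, and $\|\phi_{\ell'\xi}\|^2\le2\sqrt\Delta$. Hence $\psi$ has Lipschitz constant at most $(2\Delta/J_1)^{1/4}$.

If $u$ is uniform on the sphere, then $E\psi(u)^4\le12\Delta/J_1^2$. Concentration on the sphere (Vershynin, 2018, Theorem 5.1.4), at deviation $(\Delta/J_1^2)^{1/4}$, gives

$$P\{\psi(u)^4>C\Delta/J_1^2\}\le2\exp(-\sqrt{J_1}/C).$$

Choose the $h_j$ as measurable functions of $\Sigma$. Right multiplication of $F_1$ by an orthogonal matrix changes neither its law nor $\Sigma$. Thus each $F_1^Th_j$ has a rotation-invariant law. By a union bound, with probability tending to one,

$$\psi(F_1^Th_j)^4\le C\|F\|^4\Delta/J_1^2\le C\Delta\quad(j=1,\dots,d).$$

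Along $h_j$, the decoy term $\sqrt\beta\,rF\phi_{\ell'\xi}$ then has fourth moment at most $C\beta^2n^2\Delta\le C$, by (6). The spike term, when present, is controlled by $\beta(h_j^Tg_0)^2\le\lambda_j/v$, which follows from (10). The Gaussian term has fourth moment at most $3$. Since $\lambda_j\ge3/4$, (2) follows. □

For Lemmas 4–6, assume (1)–(2). Put $H=[h_1,\dots,h_m]$, $Q=I-HH^T$, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$, $z=\Lambda^{-1/2}H^Tx$ and $w=Qx$. Then $Ewz^T=0$, $Eww^T\preceq cI$ and, by the Cauchy–Schwarz inequality,

$$E\|w\|^4\le Cd^2,\qquad E\|w\|^2\|z\|^2\le Cd.\tag{11}$$

For a given $\tau$, write $t_j=f_\tau(\lambda_j)$, $D=\mathrm{diag}(t_1,\dots,t_m)$ and $\Gamma_b=H^TA_bH$.

**Lemma 4.** *Let $\tau_*$ satisfy $d/(n\tau_*)\to0$. There is a sequence $\eta\to0$ such that, with probability tending to one, for all $b$ and all $\tau\ge\tau_*$,*

$$(1-\eta)D\preceq\Gamma_b\preceq(1+\eta)D\tag{12}$$

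*and $\|QA_bH\|\le\eta\tau$.*

*Proof.* Partition $S=S_b$ according to the ranges of $H$ and $Q$. By (2) and (11),

$$\Lambda^{-1/2}S_{11}\Lambda^{-1/2}=I+O_p(n^{-1/2}),\qquad E\|S_{21}\Lambda^{-1/2}\|_F^2\le Cd/n.$$

So $R=S_{11}-S_{12}(S_{22}+\tau I)^{-1}S_{21}$ satisfies $\Lambda^{-1/2}R\Lambda^{-1/2}=I+o_p(1)$, uniformly in $\tau\ge\tau_*$. Since $f_\tau(S)=\tau I-\tau^2(S+\tau I)^{-1}$, block inversion gives

$$\Gamma_b=f_\tau(R),\qquad(A_b)_{21}=\tau^2(S_{22}+\tau I)^{-1}S_{21}(R+\tau I)^{-1}.$$

The function $f_\tau$ is operator monotone. It also satisfies $f_\tau((1+\eta)s)\le(1+\eta)f_\tau(s)$ and $f_\tau((1-\eta)s)\ge(1-\eta)f_\tau(s)$. This proves (12). Finally, $\|\Lambda^{1/2}(R+\tau I)^{-1}\|\le C\tau^{-1/2}$ with probability tending to one, so $\|(A_b)_{21}\|/\tau=O_p\{(d/(n\tau_*))^{1/2}\}$ uniformly in $\tau\ge\tau_*$. □

Now let $B\ge2$ and $k=B-1$. Take polar decompositions $A_b^{1/2}H=V_b\Gamma_b^{1/2}$, where $V_b$ has orthonormal columns and depends only on batch $b$. Put

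$$N_b=QA_b^{1/2},\qquad W_b=N_b^TN_{b+1},\qquad W_{ab}=W_a\cdots W_{b-1}\quad(a<b).$$

Inserting $I=HH^T+Q$ in $A_b^{1/2}A_{b+1}^{1/2}$ gives

$$T_\tau=G_1\cdots G_k,\qquad G_b=V_b\Theta_bV_{b+1}^T+W_b,\qquad\Theta_b=\Gamma_b^{1/2}\Gamma_{b+1}^{1/2}.\tag{13}$$

**Lemma 5.** *For nonrandom $\tau$ and $a<b$, both $E\|V_a^TW_{ab}\|_F^2$ and $E\|W_{ab}V_b\|_F^2$ are at most $m(c\tau)^{b-a}$. Also, $E\|W_{1B}\|_F^2\le c^Bd\tau^{B-2}$.*

*Proof.* Let $U_a,\dots,U_b$ be independent matrices with $EU_jU_j^T\preceq cI$ for $j>a$ and $\|U_j\|^2\le t$ for $a<j<b$. Then $E(U_jU_j^T)^2\preceq ctI$ for the interior indices. Taking expectations successively from the right gives

$$E\|U_a^T(U_{a+1}U_{a+1}^T)\cdots(U_{b-1}U_{b-1}^T)U_b\|_F^2\le c^{b-a}t^{b-a-1}E\|U_a\|_F^2.\tag{14}$$

We have $N_jN_j^T\preceq QS_jQ$ and $\|N_j\|^2\le\tau$. Apply (14) with first factor $N_aV_a$, whose squared Frobenius norm is at most $m\tau$. Reversing the order gives the second bound. For the third, use $E\|N_1\|_F^2\le cd$. □

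**Lemma 6.** *Under the conditions of Theorem 3, write $\alpha=\alpha_i$ and $\lambda=d^\alpha$. If $\tau=O(\lambda+\tau_0)$ is nonrandom, then $\tau=o(\lambda^2)$ and $\|W_{1B}\|=o_p(\lambda^k)$.*

*Proof.* Write $\gamma=\gamma_B(\alpha)$. The first assertion follows from $\gamma\ge1-2\alpha$.

Suppose that $\alpha>1/B$. By Lemma 5,

$$\lambda^{-2k}E\|W_{1B}\|_F^2\le C\{d^{1-B\alpha}+d^{k(1-2\alpha)}(\omega/n)^{B-2}\}.$$

The first term tends to zero. The second equals the first if $B=2$, and it is at most $(\omega d^\gamma/n)^{B-2}\to0$ if $B\ge3$.

Suppose next that $\alpha\le1/B$. Then $\gamma\ge1-\alpha$, so $\tau=O(\lambda)$. Fix $\epsilon\in(0,1)$. Write $QS_bQ=S'+S''$, where $S'$ collects the observations with $\|w\|^2\le\epsilon n\lambda$. By (11), $E\,\mathrm{tr}\,S''\le Cd^2/(\epsilon n\lambda)$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $t$, whose expectation has norm at most $c$. For $u\ge c$, its norm exceeds $u$ with probability at most $d(ec/u)^{u/t}$. With $t=\epsilon\lambda$ and $u=2\epsilon\lambda/\alpha$, the event $\mathcal E_b=\{\|S'\|\le2\epsilon\lambda/\alpha\}$ has probability $1-O(d^{-1})$.

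Let $+$ denote the Moore–Penrose inverse, and put

$$N_b'=S'(S'+S'')^+N_b,\qquad N_b''=S''(S'+S'')^+N_b.$$

Since $N_bN_b^T\preceq S'+S''$, we have $N_b=N_b'+N_b''$, $N_b'N_b'^T\preceq S'$ and $N_b''N_b''^T\preceq S''$. On $\mathcal E_b$, it follows that $\|N_b'\|^2\le C\epsilon\lambda$ and $\|N_b''\|^2\le C\lambda$, with $C$ independent of $\epsilon$.

Expand the $2k$ factors of $W_{1B}$. On $\bigcap_b\mathcal E_b$, the terms containing some $N_b'$ have total norm at most $C\sqrt\epsilon\,\lambda^k$. To the remaining term apply (14) with $U_b=N_b''1(\mathcal E_b)$. Its expected squared norm on this event is at most

$$C\lambda^{B-2}\frac{d^2}{\epsilon n\lambda}=\frac C\epsilon\,\lambda^{2k}\,\frac{d^\gamma}n=o(\lambda^{2k}).$$

As $\epsilon$ is arbitrary, the result follows. □

The individual matrices $W_b$ can be much larger than $\lambda_i$, and so can the preceding spikes. The next, deterministic, lemma handles both difficulties.

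**Lemma 7.** *Let $T=G_1\cdots G_k$ have the form (13), with arbitrary matrices $W_b$, and assume (12). Suppose that $0<\rho\le\eta t_i$ and*

$$\|V_a^TW_{ab}\|\le\rho^{b-a},\qquad\|W_{ab}V_b\|\le\rho^{b-a}\quad(1\le a<b\le B).\tag{15}$$

*Then $\sigma_i(T)\ge(1-C\eta)t_i^k$ for $\eta\le1/C$, where $C$ depends only on $m$ and $B$. If also $\|W_{1B}\|\le\rho^k$, then $\sigma_i(T)\le(1+C\eta)t_i^k$.*

*Proof.* Assume first that $\|W_{1B}\|\le\rho^k$. Define $\Psi_b:\mathbb R^d\to\mathbb R^{d+(b-1)m}$ by

$$\Psi_1=I,\qquad\Psi_{b+1}x=(\rho^{-1}\Psi_bW_bx,\ V_{b+1}^Tx).$$

For $b\ge2$, the blocks of $\Psi_b$ are $\rho^{1-b}W_{1b}$, the matrices $\rho^{a-b}V_a^TW_{ab}$ with $1<a<b$, and $V_b^T$. Hence $\|\Psi_bV_b\|\le\sqrt B$ for all $b$, and $\|\Psi_B\|\le\sqrt B$.

Define linear maps

$$\Phi_b^0(u,u')=\Psi_bV_b\Theta_bu',\qquad\Phi_b(u,u')=\rho u+\Phi_b^0(u,u').$$

Then $\Psi_bG_b=\Phi_b\Psi_{b+1}$ and $\|\Phi_b-\Phi_b^0\|\le\rho$. Moreover,

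$$T=\Phi_1\cdots\Phi_k\Psi_B,\qquad\Phi_1^0\cdots\Phi_k^0\Psi_B=V_1\Theta_1\cdots\Theta_kV_B^T.\tag{16}$$

We compare these products through their exterior powers. Recall that $\wedge^j$ is multiplicative and that $\|\wedge^jT\|=\sigma_1(T)\cdots\sigma_j(T)$. Put $\pi_j=t_1\cdots t_j$, with $\pi_0=1$. Square roots and exterior powers preserve the order of positive semidefinite matrices. Thus (12) gives

$$\|\wedge^j\Theta_b-\wedge^jD\|\le C\eta\pi_j,\qquad\|\wedge^j\Phi_b^0\|\le C\pi_j.$$

Expanding the tensor power on antisymmetric tensors, we obtain for $j\le i$ that

$$\|\wedge^j\Phi_b-\wedge^j\Phi_b^0\|\le\sum_{l=1}^j\binom jl\rho^l\,\|\wedge^{j-l}\Phi_b^0\|\le C\eta\pi_j,$$

since $\rho\le\eta t_j$. By (16), $\|\wedge^jT\|=\{1+O(\eta)\}\pi_j^k$ for every $j\le i$. Dividing the case $j=i$ by the case $j=i-1$ proves both bounds.

Without the assumption on $W_{1B}$, apply this result to $V_1V_1^TT$. That replaces $W_1$ by $V_1V_1^TW_1$, and (15) then implies all the required hypotheses. Since $\sigma_i(T)\ge\sigma_i(V_1V_1^TT)$, the lower bound follows. □

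*Proof of Theorem 2.* Take $\delta=(\varepsilon/12B)^2$. We show that (4) holds and that $\mu\ge c_1\min(n,\kappa)$, where $c_1>0$ depends only on $B$ and $\delta$.

If $\theta\le\theta_0$, use Example 1. By (3), $\theta d\lambda^{-B}\ge\theta_0^{-B}\kappa$. For large $K$, it follows that $L\ge\max\{2,\delta\theta d/(2\theta_0^2)\}$. Also $L\le d$, $Lp\le\delta$ and $np=1/\lambda\le1/2$. Now (7) gives $\mu\ge L(2\lambda)^{-B}\ge c_1\kappa$.

If $\theta>\theta_0$, use Example 2, where (4) is immediate. Choosing the marks one after another shows that

$$|\Omega_*|/\Delta^B\ge2^{-B(B-1)/2}-B^2/(2\Delta)\ge2^{-B^2}.$$

Further, $L\le145\max(n,d/\theta^2)$ and $n(n\theta^2/d)^{B-1}=\kappa$. By (7),

$$\mu\ge2^{-B^2}(\delta/2)^B\,n\,(n/L)^{B-1}\ge c_1\min(n,\kappa).$$

Let $\Pi_0$ use scheme $0$, and let $\Pi_1$ use scheme $\ell$ with $\ell$ uniform on $\{1,\dots,L\}$. In Example 2, condition $(F,g_0)$ on the event in Lemma 3. For large $K$, this changes each marginal law by at most $\varepsilon/6$, and $\mu^{-1/2}\le\varepsilon/3$. Since $4B\sqrt\delta=\varepsilon/3$, Lemmas 1–3 give the theorem. □

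*Proof of Theorem 3.* Let $\tau_1$ be the smallest grid point that is at least $2\lambda_i$, and let $\mathcal T$ be the set of grid points up to $\tau_1$. Then $\tau_1\le\max(\tau_0,4\lambda_i)$. Since $t_i\ge\min(\tau,\lambda_i)/2$, Lemma 6 gives

$$\sum_{\tau\in\mathcal T}\frac\tau{t_i^2}\le\frac8{\tau_0}+\frac{8\tau_1}{\lambda_i^2}\to0.$$

Let $\eta\to0$ sufficiently slowly, and put $\rho=\eta t_i$. Apply Lemma 4 with $\tau_*=\tau_0$, and Lemma 5 with Markov's inequality. With probability tending to one, (12) and (15) then hold simultaneously for all $\tau\in\mathcal T$.

If $\tau<\lambda_i/2$, then $t_i>2\tau/3$. The lower bound in Lemma 7 gives $s_i(\tau)>\tau/2$, so no such point is selected.

At most three points of $\mathcal T$ remain, and at each of them $t_i\ge\lambda_i/3$. By Lemma 6, we may also require $\|W_{1B}\|\le\rho^k$ at these points. Lemma 7 then gives $s_i(\tau)=t_i\{1+o_p(1)\}$ there. At $\tau_1$ we have $t_i\le\tau_1/3$. Hence, with probability tending to one, $\hat\tau$ is one of these points. At each of them $t_i\le2\tau/3$, so that

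$$\frac{\tau s_i(\tau)}{\tau-s_i(\tau)}=\frac{\tau t_i}{\tau-t_i}\{1+o_p(1)\}=\lambda_i\{1+o_p(1)\}.\qquad\square$$

*Proof of Theorem 1 and Corollary 1.* Sufficiency for $B\ge2$ is Theorem 3. For $B=1$ it is the result of Yata and Aoshima (2009), and we verify it under (1)–(2). By (11), $\|QS_1Q\|\le c+O_p(d/\sqrt n)=o_p(\lambda_i)$. Lemma 4 with $\tau=\tau_*=\lambda_i$ gives

$$f_\tau(S_1)=HDH^T+o_p(\tau)\tag{17}$$

in operator norm. The $i$th eigenvalue of $f_\tau(S_1)$ is therefore $\tau/2+o_p(\tau)$, which proves consistency of the $i$th sample eigenvalue.

For necessity, write $\gamma=\gamma_B(\alpha)$ and suppose that $n\le C_0d^\gamma$ along a subsequence. Then $\gamma>0$. Put $\lambda=ad^\alpha$. By (3), the following bounds hold along the subsequence.

- If $\alpha\le1/B$ and $\theta\le1$, then $\kappa\ge C_0^{-1}a^{-B-1}$.
- If $\alpha\le1/B$ and $\theta>1$, then $\kappa=n$ for $B=1$, and $\kappa\ge a^{-B}$ for $B\ge2$.
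- If $1/B<\alpha<1/2$, then $\gamma<1-\alpha$. So eventually $\theta>1$ and $\kappa\ge C_0^{2-B}a^{2-2B}$.

For a sufficiently small fixed $a$, Theorem 2 therefore applies in dimension $d-i$ with $\varepsilon=1/2$. Append $i$ independent Gaussian coordinates, with variances $j\lambda$ $(2\le j\le i)$ and $\lambda/2$. By Lemma 2, the two marginal laws remain within $1/2$.

Now $\lambda_i=\lambda/2$ under $\Pi_0$, while $\lambda_i/\lambda\to1$ uniformly under $\Pi_1$. Any sequence of distributions chosen from one of the two priors satisfies (1)–(2) with $\alpha_i=\alpha$, after the omitted dimensions are filled in with Gaussian distributions. If $\tilde\lambda$ were consistent, both error probabilities of the test $1(\tilde\lambda>3\lambda/4)$ would tend to zero along every such sequence, and hence under the priors. Their sum is at least $1/2$, which is a contradiction.

The corollary follows because $\gamma_1(\alpha)=2-2\alpha$ for $\alpha\le1$, and $\gamma_B(\alpha)<1$ exactly when $\alpha>1/(B+1)$. □

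*Proof of Theorem 4.* For $B=1$, sufficiency follows from (17) and the perturbation theorem of Davis and Kahan (1970), since $t_i/\tau$ stays away from zero and from every other $t_j/\tau$.

For $B\ge2$, the condition gives $\tau_0=o(\lambda_i)$. By the proof of Theorem 3, it suffices to consider a nonrandom $\tau\in[\lambda_i/2,4\lambda_i]$. Lemma 4 gives $A_b=HDH^T+QA_bQ+o_p(\tau)$. Positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$. With $Z_b=(QA_bQ)^{1/2}$, we obtain

$$A_b^{1/2}=HD^{1/2}H^T+Z_b+o_p(\sqrt\tau),\qquad N_b=Z_b+o_p(\sqrt\tau).$$

All factors have norm $O(\sqrt\tau)$, and $Z_bH=0$. By Lemma 6,

$$T_\tau=HD^kH^T+W_{1B}+o_p(\tau^k)=HD^kH^T+o_p(\tau^k).$$

The Davis–Kahan theorem, applied to $T_\tau T_\tau^T/\tau^{2k}$, proves sufficiency.

For necessity, suppose that $n=O(d^{\gamma_B^*(\alpha)})$ along a subsequence, and put $\lambda=ad^\alpha$. We treat $i=1$. For larger $i$, work in dimension $d-i+1$ and append Gaussian coordinates with variances $2\lambda,\dots,i\lambda$. After passing to a further subsequence, one of two cases holds.

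First, let $n/d^{1-\alpha}\to\infty$. Then $\alpha<1/B$, $\theta\to0$ and $n=O(d^{2-(B+1)\alpha})$. In Example 1, for any fixed $\delta$, we can make $\mu$ as large as we wish by taking $a$ small. For any estimator $\tilde h$, the events $\mathcal A_\ell=\{(\tilde h^Te_\ell)^2>1/2\}$ are disjoint. Write $P_\ell$ for probability under scheme $\ell$. By (8) and Lemma 2,

$$\frac1L\sum_{\ell=1}^LP_\ell(\mathcal A_\ell)\le4B\sqrt\delta+\frac1L\sum_{\ell=1}^L\frac{P_0(\mathcal A_\ell)}{P_0(E_\ell)}\le4B\sqrt\delta+\frac1\mu.$$

The right side can be made smaller than $1/2$. Since $h_1=e_\ell$ under scheme $\ell$, consistency fails.

Second, let $n\le C_0d^{1-\alpha}$. We give the usual Gaussian argument for completeness. Take $x=\sqrt\lambda\,yh+g$, with independent $y\sim N(0,1)$ and $g\sim N(0,I)$, and give $h$ the uniform prior on $\{\pm d^{-1/2}\}^d$. Reveal all observations and all values of $y$, and put $u=\lambda\sum y^2/d$.

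Under the posterior, the coordinates of $h$ are independent with means $d^{-1/2}\tanh(\sqrt u\,\zeta_j)$, where $\zeta_j\sim N(\pm\sqrt u,1)$ given $h$ and $u$. If $\bar h$ is the posterior mean, the posterior expectation of $hh^T$ is at most $d^{-1}I+\bar h\bar h^T$. Hence every unit-vector estimator satisfies

$$E(\tilde h^Th)^2\le d^{-1}+E\|\bar h\|^2\le d^{-1}+Eu+Eu^2.$$

Here $Eu\le BC_0a$ and $Eu^2\le3(Eu)^2$. For small $a$ the bound is below $1/2$, so consistency fails again. □
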